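\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\PP}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\veps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\nm}{\|\cdot\|}

\begin{document}

\title[Countable choice and smooth Banach spaces]
{Countable choice does not yield the Hahn--Banach property of smooth Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ekeland's variational principle, or equivalently Dependent Choice, gives the continuous Hahn--Banach property for every Banach space with a G\^ateaux differentiable norm (Dodu and Morillon). We show that countable choice does not. If ZF is consistent, then it is consistent with ZF and countable choice that a Banach space with a Fr\'echet differentiable norm has a proper closed subspace on which no nonzero linear functional vanishes. Countable choice does give the property when all separable subspaces have strictly convex duals. Finally, ZF alone (if consistent) does not prove this last statement, even for norms of class $C^\infty$.
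\end{abstract}

\maketitle

\section{Introduction}

Let $E$ be a real normed space. We say that $E$ has the {\it continuous Hahn--Banach property} (in short: CHB) when
\begin{itemize}
\item[(a01)] for each continuous sublinear $p:E\to\R$, every linear functional which is defined on a subspace of $E$ and is below $p$ there has a linear extension to $E$ below $p$.
\end{itemize}
In ZF, the Zermelo--Fraenkel system without the Axiom of Choice, this is a property of the individual space. Two weak forms of choice will concern us:
\begin{itemize}
\item[(a02)] (CC) each sequence of nonempty sets has a choice function;
\item[(a03)] (DC) if every point of a nonempty set has an $\mathcal R$-successor in it, then the set contains a sequence $(x_n)$ with $x_n\mathcal R x_{n+1}$ for all $n$.
\end{itemize}
The second implies the first. The converse fails, by a theorem of Jensen; see \cite[Ch 8]{jech-ac}. A {\it Banach space} is a normed space in which all Cauchy filters converge; under CC, it suffices that Cauchy sequences do. Differentiability of a norm always refers to the nonzero points. We start from the following result of Dodu and Morillon \cite{dodu-morillon}.

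\begin{theorem}\label{t1}
In {\rm ZF+DC}, every Banach space with a G\^ateaux differentiable norm has {\rm CHB}.
\end{theorem}

This is an application of Ekeland's variational principle \cite{ekeland} (in short: EVP), which is equivalent to DC; see Brunner \cite{brunner} and \cite{dodu-morillon}. Turinici \cite{turinici} proved that the principles of Hamel \cite{hamel} and Zhu and Li \cite{zhu-li} in Fang uniform spaces lie between the Brezis--Browder principle \cite{brezis-browder} and EVP, and that all of them are equivalent to DC. Thus these enlargements of EVP add no logical strength. We study the opposite question: is so much strength needed in the applications?

For Theorem \ref{t1} there was evidence that it is not. ZF proves CHB for uniformly convex Banach spaces with a G\^ateaux differentiable norm \cite{dodu-morillon}, for uniformly smooth spaces (Albius and Morillon \cite{albius-morillon}), and for uniformly G\^ateaux differentiable ones (Morillon \cite{morillon-ug}). Moreover, several compactness theorems first obtained from DC were later deduced from CC; see Morillon \cite{morillon-cc,morillon-ue}. These results leave open whether pointwise differentiability gives CHB in ZF, or at least in ZF+CC, and we know of no earlier answer.

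Both answers are negative, provided that ZF is consistent. Our main result (Theorem \ref{t2}, in Section 6) gives a model of ZF+CC in which
\begin{itemize}
\item[(a04)] some Banach space $E$ with a Fr\'echet differentiable norm has a closed subspace $F\ne E$ such that $0$ is the only linear functional on $E$, continuous or not, that vanishes on $F$.
\end{itemize}
Such a space fails CHB, as $p=\dist(\cdot,F)$ shows. Section 7 locates the boundary. There we prove that CC does give CHB when all separable subspaces have strictly convex duals, and that ZF alone does not, even if the norm is of class $C^\infty$.

The space $E$ is a union of separable ``blocks'' with smooth norms. Countable choice will hold because countably many extensions of one block can be amalgamated into a single block. The link between amalgamation and choice is known, for atomic toposes (Mejak) and for permutation models (Zapletal); see Kihara \cite{kihara} for both. Section 5 proves a version which produces models of ZF directly. The main difficulty is geometric. The amalgam must have a smooth norm, must extend all the given norms exactly, and must be suitable for further amalgamation. This is achieved in Sections 2--4, where we work in ZFC.

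\section{Insertion of smooth norms}

Let $W$ be a Banach space and $g$ an equivalent norm on it. We write $g^*$ for the dual norm, so that $g^*(\xi)\le\theta$ means $\xi\le\theta g$. A functional $\xi$ {\it supports} $g$ at $w\ne0$ if $\xi\le g$ and $\xi(w)=g(w)$. If $g$ is differentiable at $w$, then $g'(w)$ is the only such functional. Call $g$ {\it smooth} if it is Fr\'echet differentiable at all nonzero points. A norm $\nu$ is {\it locally uniformly rotund} (in short: LUR) if $\nu(u_k)=\nu(u)=1$ and $\nu(u+u_k)\to2$ imply $u_k\to u$.

We use two classical facts; see Deville, Godefroy and Zizler \cite[Chs I, II]{dgz}.
\begin{itemize}
\item[(b01)] (\v Smulyan) $g$ is Fr\'echet differentiable at $w\neq0$ iff every sequence $(\xi_k)$ with $\limsup_k g^*(\xi_k)\le1$ and $\xi_k(w)\to g(w)$ converges in norm.
\item[(b02)] If $W^*$ is separable, then it has an equivalent dual LUR norm $\nu$. For $\veps>0$, the norm $((g^*)^2+\veps\nu^2)^{1/2}$ is again dual and LUR.
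\end{itemize}
The next proof is a localized form of the usual averaging of dual norms.

\begin{proposition}\label{p1}
Let $W^*$ be separable, and let $g\le h$ be equivalent norms on $W$. Suppose that
\begin{itemize}
\item[(b03)] $g$ is Fr\'echet differentiable at each $w\ne0$ with $g(w)=h(w)$.
\end{itemize}
Then there is a smooth norm $f$ with $g\le f\le h$ and
\begin{equation}\label{201}
g(w)<h(w)\ \Longrightarrow\ h^*(f'(w))<1.
\end{equation}
\end{proposition}

\begin{proof}
By (b02), there are dual LUR norms $\nu_j$, $j\ge1$, with
$$(1-2^{-j})g^*\le\nu_j\le(1-2^{-j-1})g^*.$$
Put $\mu_j=\max\{h^*,\nu_j\}$. The norm $\sum_j2^{-j}\mu_j$ is weak$^*$ lower semicontinuous and lies between $h^*$ and $g^*$. Hence it equals $f^*$ for a norm $f$ with $g\le f\le h$.

Fix $w\neq0$, and a sequence $(\xi_k)$ with $\limsup_kf^*(\xi_k)\le1$ and $\xi_k(w)\to f(w)$. Then $f^*(\xi_k)\to1$. By (b01), for smoothness we must show that $(\xi_k)$ converges.

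{\bf I)} Let $g(w)=h(w)$. Then $\xi_k(w)\to h(w)$, so $h^*(\xi_k)\to1$. Since
$$0\le\mu_j-h^*\le2^j(f^*-h^*),$$
we get $\limsup_k\nu_j(\xi_k)\le1$ for each $j$. Hence $\limsup_kg^*(\xi_k)\le1$, and $(\xi_k)$ converges by (b03) and (b01).

{\bf II)} Let $g(w)<h(w)$, and let $\xi$ support $f$ at $w$. We claim that $h^*(\xi)<g^*(\xi)$. Otherwise both numbers equal $f^*(\xi)=1$, so that $f(w)=\xi(w)\le g(w)<h(w)$. Let $\zeta$ support $h$ at $w$, and put $\eta_t=\xi+t(\zeta-\xi)$ for $0<t<1$. Then $h^*(\eta_t)\le1$. For each $j$, the number $(\nu_j(\eta_t)-1)^+$ is at most $t\,g^*(\zeta-\xi)$, and it vanishes for small $t$ because $\nu_j(\xi)<1$. By dominated convergence, $f^*(\eta_t)\le1+o(t)$. Therefore
$$f(w)+t(h(w)-f(w))=\eta_t(w)\le f(w)+o(t),$$
which is impossible. This proves the claim.

Consequently $\nu_j(\xi)>h^*(\xi)$ for some $j$. Thus $h^*(\xi)<f^*(\xi)=1$, and $\mu_j=\nu_j$ on an open ball $U$ about $\xi$. Normalize $(\xi_k)$ and replace it by $(\xi+t(\xi_k-\xi))$, with a fixed small $t>0$. This does not affect convergence, so we may assume that $\xi_k\in U$ and $f^*(\xi_k)\le1$. Evaluation at $w$ gives $f^*(\xi)+f^*(\xi_k)-f^*(\xi+\xi_k)\to0$. The corresponding expression for each $\mu_i$ is nonnegative, and $(\xi+\xi_k)/2\in U$; hence
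$$\delta_k:=\nu_j(\xi)+\nu_j(\xi_k)-\nu_j(\xi+\xi_k)\to0.$$
Put $u=\xi/\nu_j(\xi)$ and $u_k=\xi_k/\nu_j(\xi_k)$. By the triangle inequality,
$$\min\{\nu_j(\xi),\nu_j(\xi_k)\}\,(2-\nu_j(u+u_k))\le\delta_k .$$
The minimum stays away from $0$, so $u_k\to u$. Evaluating at $w$, we find $\nu_j(\xi_k)\to\nu_j(\xi)$; hence $\xi_k\to\xi$. Thus $f'(w)=\xi$ exists, and \eqref{201} holds.
\end{proof}

\section{Tame extensions}

In this section each Banach space has a fixed reference norm $\nm$. Distances, contractivity and Lipschitz constants refer to it.

\smallskip
{\bf (A)} Call a norm $N$ on a Banach space $X$ {\it admissible} when
\begin{itemize}
\item[(c01)] $N$ is smooth, and $N(x)>\|x\|$, $\|N'(x)\|<2$ for all $x\ne0$.
\end{itemize}
In this case $N\le2\nm$. Let $X$ be a closed subspace of a Banach space $Y$, and let $P$ be a contractive projection of $Y$ onto $X$. Let $N$ and $N_1$ be admissible norms on $X$ and $Y$ respectively. Define a norm on $Y$ by
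\begin{equation}\label{301}
H(y)=\max\{N(Py),\ \|y\|+\dist(y,X)\}.
\end{equation}
We say that $N_1$ is {\it tame over $N$} (along $P$) provided
\begin{itemize}
\item[(c02)] $N\circ P\le N_1\le H$;
\item[(c03)] $N_1(y)>N(Py)$ implies $H^*(N_1'(y))<1$;
\item[(c04)] $\inf\{N_1(y+x)-\|y+x\|;\ x\in X\}>0$, for each $y\in Y\setminus X$.
\end{itemize}
By (c02), $N_1$ extends $N$. Each admissible norm is tame over itself.

\begin{lemma}\label{l1}
Let $X\subseteq Y\subseteq Z$ carry admissible norms $N,N_1,N_2$. If $N_1$ is tame over $N$ along $P$, and $N_2$ is tame over $N_1$ along $P_1$, then $N_2$ is tame over $N$ along $PP_1$.
\end{lemma}

\begin{proof}
Let $H,H_1,H_2$ be the norms \eqref{301} for $X\subseteq Y$, $Y\subseteq Z$, $X\subseteq Z$. As $P_1$ is contractive and fixes $X$, we have $H\circ P_1\le H_2$. It follows that $N_1\circ P_1\le H_2$, and so $H_1\le H_2$. This gives (c02).

Suppose that $N_2(z)>N(PP_1z)$. If $N_2(z)>N_1(P_1z)$, then $N_2'(z)\le\theta H_1\le\theta H_2$ for some $\theta<1$. Otherwise $N_2(z)=N_1(P_1z)>N(PP_1z)$. Then $N_1'(P_1z)\circ P_1$ supports $N_2$ at $z$, so it equals $N_2'(z)$. It is below $\theta H\circ P_1\le\theta H_2$ for some $\theta<1$. This gives (c03).

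Finally, (c04) for $z\notin Y$ follows from (c04) for $Y\subseteq Z$. For $z\in Y\setminus X$ it is (c04) for $X\subseteq Y$.
\end{proof}

{\bf (B)} Let $I$ be a nonempty initial segment of $\omega$, possibly $\omega$ itself. Let $W$ be a Banach space with separable dual, and let $X\subseteq Y_n\subseteq W$ $(n\in I)$ be closed subspaces. Denote by $S$ the closed linear span of the $Y_n$. Suppose that $P,P_n$ are contractive projections of $W$ onto $X,Y_n$, with
\begin{itemize}
\item[(c05)] $PP_n=P$ for all $n$, and $P_mP_n=P$ for $m\ne n$;
\item[(c06)] if $I=\omega$, then $P_nw\to Pw$ for each $w\in W$;
\item[(c07)] $w=Pw+\sum_{n\in I}(P_nw-Pw)$, for each $w\in S$.
\end{itemize}

\begin{proposition}\label{p2}
Let $N,N_n$ be admissible norms on $X,Y_n$, each $N_n$ being tame over $N$ along $P|Y_n$. Then $W$ has an admissible norm which is tame over $N_n$ along $P_n$, for every $n\in I$.
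\end{proposition}

\begin{proof}
{\bf I)} {\it Two bounds.} For $y\in Y_n$ and $w\in W$ put
\begin{align*}
G_n(y)&=\max\{N(Py),\ \|y\|+\dist(y,X)\},\\
H_n(w)&=\max\{N_n(P_nw),\ \|w\|+\dist(w,Y_n)\}.
\end{align*}
We have $N(Pw)=N(PP_nw)\le N_n(P_nw)$. If $m\ne n$, the contraction $P_m$ maps $Y_n$ into $X$. Hence
\begin{equation}\label{302}
N_m\circ P_m\le G_m\circ P_m\le H_n\qquad(m\ne n).
\end{equation}
Define
$$g_0(w)=\sup_nN_n(P_nw),\qquad h(w)=\inf\Big\{\sum_nH_n(w_n);\ w=\sum_nw_n\Big\},$$
where only finitely many $w_n$ are nonzero. Thus $h$ is the largest seminorm below all the $H_n$. By \eqref{302},
$$\max\{g_0,\nm\}\le h\le H_n\le2\nm .$$

For $P_nw\neq0$ put $\xi_n(w)=N_n'(P_nw)\circ P_n$. This functional is below $g_0$, hence below every $H_k$. By (c03) and \eqref{302},
\begin{equation}\label{303}
N_n(P_nw)>N(Pw)\ \Longrightarrow\ \exists\,\theta<1\ \ \forall k\ne n:\ \xi_n(w)\le\theta H_k .
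\end{equation}

{\bf II)} {\it The upper bound stays away from the reference norm.} We show that
\begin{equation}\label{304}
\inf\{h(w+y)-\|w+y\|;\ y\in Y_k\}>0\qquad(k\in I,\ w\notin Y_k).
\end{equation}
Take $y\in Y_k$ and a decomposition $w+y=\sum_nw_n$. Put
$$\veps=\sum_nH_n(w_n)-\|w+y\|,\qquad\veps_n=H_n(w_n)-\|w_n\| .$$
Then $\dist(w_n,Y_n)\le\veps_n$ and $\sum_n\veps_n\le\veps$. In particular $\veps\ge\dist(w,S)$, which settles the case $w\notin S$.

Let $w\in S$. By (c07), there is $m\ne k$ with $P_mw\ne Pw$, that is, $P_mw\notin X$. Let $\gamma>0$ be the infimum in (c04) for $N_m$ and the point $P_mw$. The vector
$$P_mw_m-P_mw=P_my-\sum_{n\ne m}P_mw_n$$
is at distance at most $\veps$ from $X$. As $N_m-\nm$ is $3$-Lipschitz, it follows that
$$N_m(P_mw_m)-\|P_mw_m\|\ge\gamma-3\veps .$$
Also $\|w_m-P_mw_m\|\le2\dist(w_m,Y_m)\le2\veps$. Therefore
$$\veps\ge\veps_m\ge N_m(P_mw_m)-\|w_m\|\ge\gamma-5\veps .$$
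So $\veps\ge\gamma/6$, and \eqref{304} follows. Since $h\ge N_k$ on $Y_k$, we also obtain $h(w)>\|w\|$ for all $w\ne0$.

{\bf III)} {\it The contact points.} Put
$$g=\max\{g_0,\ \tfrac12(h+\nm)\},$$
an equivalent norm below $h$. We verify (b03). Let $w\ne0$ and $g(w)=h(w)$. By Step II, $g=g_0$ near $w$. By (c06), for each $\delta>0$ only finitely many $n$ satisfy $N_n(P_nw)>N(Pw)+\delta$. So the supremum defining $g_0(w)$ is attained.

Suppose first that $g_0(w)>N(Pw)$. Assume that two distinct indices $m,n$ attain the supremum. Then \eqref{303} gives $\theta<1$ with $\xi_m(w)+\xi_n(w)\le(1+\theta)H_k$ for every $k$. This sum is therefore below $(1+\theta)h$. But its value at $w$ is $2h(w)$, a contradiction. So exactly one index $n$ attains the supremum, and the supremum over the other indices is smaller. All the functions $N_k\circ P_k$ are $2$-Lipschitz. Hence $g=N_n\circ P_n$ near $w$, and $g$ is Fr\'echet differentiable at $w$.

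Suppose now that $g_0(w)=N(Pw)$. Then $Pw\ne0$, and $\delta:=(N(Pw)-\|Pw\|)/4$ is positive. By (c02), for every $n$,
$$y\in Y_n,\ \|y-Pw\|<\delta\ \Longrightarrow\ N_n(y)=N(Py).$$
By (c06), all but finitely many of the functions $N_n\circ P_n$ coincide with $N\circ P$ on the open ball of radius $\delta/2$ about $w$. Each of the others is Fr\'echet differentiable at $w$, lies above $N\circ P$, and equals it at $w$. So it has the same derivative at $w$ as $N\circ P$. Near $w$, then, $g$ is the maximum of finitely many functions with a common value and a common Fr\'echet derivative at $w$. This proves (b03).

{\bf IV)} {\it The norm.} Let $f$ be given by Proposition \ref{p1}. We have $N_n\circ P_n\le f\le H_n$, which is (c02). From $f-\nm\ge\frac12(h-\nm)$ and Step II we get (c04), and also $f(w)>\|w\|$ for $w\ne0$. It remains to examine $f'(w)$, for $w\neq0$.

If $g(w)<h(w)$, then $f'(w)\le\theta h$ for some $\theta<1$. Hence $\|f'(w)\|<2$, and $H_n^*(f'(w))<1$ for all $n$.

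If $g(w)=h(w)$, then $f(w)=N_m(P_mw)$ for some $m$, by Step III. The functional $\xi_m(w)$ supports $f$ at $w$. So it equals $f'(w)$, and its norm is less than $2$. If moreover $f(w)>N_n(P_nw)$, then $m\ne n$ and $N_m(P_mw)>N(Pw)$. Now \eqref{303} gives $H_n^*(f'(w))<1$. Thus (c01) and (c03) hold.
\end{proof}

\section{Blocks}

A {\it block} is a triple $B=(Q,K,N)$. Here $Q$ is a countable compact metrizable space, $K$ is a nonempty closed subset of $Q$, and $N$ is an admissible norm on $|B|:=C(Q)$. The reference norm is the supremum norm. Note that $C(Q)^*=\ell_1(Q)$ is separable. For example, one point $Q=K$ with $N=\frac32|\cdot|$ is a block.

A {\it morphism} $m:B\to B_1=(Q_1,K_1,N_1)$ is a map $x\mapsto x\circ\pi$ from $C(Q)$ into $C(Q_1)$, where $\pi:Q_1\to Q$ is continuous and
\begin{itemize}
\item[(d01)] $\pi(K_1)\subseteq K$, and $\pi:K_1\to K$ has a continuous right inverse;
\item[(d02)] $\pi$ has a continuous right inverse $\sigma:Q\to Q_1$ such that $N_1$ is tame over $N$ along the projection $y\mapsto y\circ\sigma\pi$.
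\end{itemize}
In (d02), $C(Q)$ is identified with its image. Morphisms are linear and injective. They preserve the norm $N$ and the seminorm $\max_K|x|$. By Lemma \ref{l1}, they are closed under composition.

\begin{proposition}\label{p3}
Let $B=(Q,K,N)$ be a block.

{\bf i)} Given morphisms $m_n:B\to B_n$ $(n\in\omega)$, there are a block $\hat B$ and morphisms $\hat m_n:B_n\to\hat B$ such that $\hat m_nm_n$ does not depend on $n$.

{\bf ii)} Given $x\in|B|$, there are a morphism $m:B\to B'$ and $u\in|B'|$ with the following property. For each $k\ge2$ there are a block $\hat B=(\hat Q,\hat K,\hat N)$ and morphisms $\hat m_n:B'\to\hat B$ $(n<k)$ such that $\hat m_nm$ does not depend on $n$, and
$$\hat m_0mx=\sum_{n<k}\hat m_nu\quad\mbox{on }\hat K .$$
\end{proposition}

\begin{proof}
{\bf I)} {\it Fibre products.} Let $m_n:B\to B_n=(Q_n,K_n,N_n)$, $n\in I$, be morphisms given by maps $\pi_n,\sigma_n$. Consider the compact metrizable space
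$$\Pi=\Big\{(t,(t_n))\in Q\times\prod_nQ_n;\ \pi_n(t_n)=t\ \mbox{for all }n\Big\}.$$
Let $\hat\pi_n:\Pi\to Q_n$ be the coordinate maps. For $v\in Q_n$, let $\hat\sigma_n(v)$ be the point with $t=\pi_n(v)$, $t_n=v$, and $t_k=\sigma_k(t)$ for $k\ne n$. Then $\hat\sigma_n$ is a continuous right inverse of $\hat\pi_n$. Put $\rho_n=\hat\sigma_n\hat\pi_n$ and $\rho(t,(t_n))=(t,(\sigma_n(t)))$.

Let $\hat Q\subseteq\Pi$ be closed and countable, and suppose that it contains all the sets $\hat\sigma_n(Q_n)$. Put $W=C(\hat Q)$. Embed $Y_n=C(Q_n)$ in $W$ by $\hat m_ny=y\circ\hat\pi_n$. The resulting embedding of $X=C(Q)$ does not depend on $n$.

The contractive projections $P_nw=w\circ\rho_n$ and $Pw=w\circ\rho$ satisfy (c05), and $P|Y_n$ is the projection of (d02) for $m_n$. The points $\rho_n(z)$ and $\rho(z)$ differ at most in the $n$th coordinate. Hence (c06) follows from the uniform continuity of $w$. Finally, for finite $J\subseteq I$,
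\begin{equation}\label{401}
Py+\sum_{n\in J}(P_ny-Py)=\begin{cases}y,&y\in Y_k,\ k\in J,\\ Py,&y\in Y_k,\ k\notin J.\end{cases}
\end{equation}
In particular, (c07) holds when $I$ is finite.

{\bf II)} {\it Proof of} {\bf i)}. Here $I=\omega$. Choose continuous right inverses $s_n:K\to K_n$, by (d01). Define two subsets of $\Pi$:
\begin{align*}
Q^\circ&=\{(t,(t_n));\ t_n\ne\sigma_n(t)\mbox{ for at most one }n\},\\
\hat K&=\{(t,(t_n));\ t_n\in K_n\mbox{ for all }n,\ \ t_n\ne s_n(t)\mbox{ for at most one }n\}.
\end{align*}
Both are closed and countable, and $Q^\circ=\bigcup_n\hat\sigma_n(Q_n)$. Each map $\hat\pi_n:\hat K\to K_n$ has a continuous right inverse, obtained by filling the other coordinates with the values $s_k(t)$.

Let $r_l:\Pi\to\Pi$ replace $t_n$ by $\sigma_n(t)$ for all $n\ge l$. These maps converge uniformly to the identity. Hence the countable set
$$\hat Q=Q^\circ\cup\hat K\cup\bigcup_lr_l(\hat K)$$
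is compact. It is invariant under each $r_l$. By \eqref{401}, the operators $w\mapsto w\circ r_l$ and $P+\sum_{n<l}(P_n-P)$ agree on every $Y_k$, hence on $S$. Since $w\circ r_l\to w$, we obtain (c07). Proposition \ref{p2} now gives a norm $\hat N$ for which all the $\hat m_n$ are morphisms into $(\hat Q,\hat K,\hat N)$.

{\bf III)} {\it Proof of} {\bf ii)}. Put
$$Q'=Q\times\{0,1\},\quad K'=K\times\{0,1\},\quad\pi(t,a)=t,\quad\sigma(t)=(t,0).$$
Apply Proposition \ref{p2} with $I=\{0\}$, $Y_0=X=C(Q)$ and $W=C(Q')$. It gives a norm $N'$ for which $\pi$ defines a morphism $m:B\to B'=(Q',K',N')$. Put $u(t,a)=a\,x(t)$.

For $k$ copies of $m$, the space $\Pi$ of Step I is $Q\times\{0,1\}^k$. Take $\hat Q=\Pi$ and $\hat K=K\times\Delta$, where $\Delta$ consists of the vectors in $\{0,1\}^k$ with exactly one coordinate equal to $1$. As $k\ge2$, each $\hat\pi_n:\hat K\to K'$ has a continuous right inverse. Proposition \ref{p2} again supplies $\hat N$. At a point $(t,a)\in\hat K$, the function $\sum_n\hat m_nu$ has the value $\sum_na_nx(t)=x(t)$.
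\end{proof}

\section{Generic limits}

We now work in the constructible universe $L$. Let $\C$ be a nonempty small category. Suppose that each object $B$ has a nonempty underlying set $|B|$, and that the morphisms are injections between these sets, composed as maps. Assume that
\begin{itemize}
\item[(e01)] for any morphisms $m_k:B\to B^k$ $(k\in\omega)$, there are morphisms $\hat m_k:B^k\to\hat B$ such that $\hat m_km_k$ does not depend on $k$.
\end{itemize}
By repeating terms, (e01) covers finite families as well.

Consider a chain of morphisms $B_0\to B_1\to\cdots$, with composites $m_{nk}:B_n\to B_k$. A {\it limit} of it is a set $E$ with injections $e_n:|B_n|\to E$ whose ranges cover $E$, and such that $e_km_{nk}=e_n$. A {\it chart} is then a pair $(B,e_nm)$, where $m:B\to B_n$ is a morphism.

\begin{proposition}\label{p4}
Some generic extension $L[G]$ contains such a chain and limit, and has an inner model $M$ of {\rm ZF+CC}, with the following properties.

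{\bf i)} The set $E$ and the set of all charts belong to $M$.

{\bf ii)} Each $\omega$-sequence in $M$ of constructible sets is constructible. Each $\omega$-sequence in $M$ of points of $E$ has the form $(e_n(x_k))_k$, for some $n$ and some $(x_k)\in L$.

{\bf iii)} For each morphism $m:B_n\to B'$ there is a chart $(B',e')$ with $e'm=e_n$.

{\bf iv)} If $\mu:E\to\R$ belongs to $M$, then the following holds for all large $n$. Whenever $m:B_n\to B'$ is a morphism and $(B',e')$, $(B',e'')$ are charts with $e'm=e''m=e_n$, we have $\mu e'=\mu e''$.
\end{proposition}

\begin{proof}
{\bf I)} {\it Labels.} Fix a regular uncountable cardinal $\lambda$ exceeding the cardinality of every $|B|$. A {\it labelled object} is a system $d=(B,T,p,b)$, where $T<\lambda$ is an ordinal, $p:T\to|B|$ is onto, and $b:T\to2^{<\lambda}$. We call $b(t)$ the label of $t$. An {\it arrow} $j:d\to d'=(B',T',p',b')$ is an injection $T\to T'$ such that $b(t)\subseteq b'(jt)$ for all $t$, and $p'j=mp$ for some morphism $m$. This $m$ is unique, and we say that $j$ {\it induces} it.

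Let $j_k:d\to c_k$ be a countable family of arrows, inducing morphisms $m_k$. Suppose that, for each $t\in T$, the labels of the points $j_kt$ are pairwise comparable. Let $\hat m_k$ be morphisms into $\hat B$ with $\hat m_km_k$ independent of $k$. Then
\begin{equation}\label{501}
\mbox{the $\hat m_k$ are induced by arrows $\hat\jmath_k:c_k\to\hat d$, with $\hat\jmath_kj_k$ independent of $k$.}
\end{equation}
Indeed, take the disjoint union of the index sets of the $c_k$. For each $t\in T$, identify the points $j_kt$ and take the union of their labels. Map the resulting set into $|\hat B|$ by means of the $\hat m_k$, and add points with empty labels to make this map onto. All sizes and lengths remain below $\lambda$. In particular, each morphism out of $B$ is induced by an arrow out of $d$.

{\bf II)} {\it The forcing.} Let $\PP_d$ be the set of finite chains of arrows starting at $d$, ordered by end extension. A generic filter is the same as an infinite chain $d_0\to d_1\to\cdots$, with $d_0=d$. Write $d_n=(B_n,T_n,p_n,b_n)$, and let $j_{nk}$ be the composite arrows. Put
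$$r_n(t)=\bigcup_{k\ge n}b_k(j_{nk}t),\qquad t\in T_n .$$
By density, $r_n$ is an injection of $T_n$ into $2^\lambda$. Moreover $r_kj_{nk}=r_n$.

A {\it support} is a pair $(c,r_nj)$, where $j:c\to d_n$ is an arrow. Let $\Sigma$ be the set of supports, and put $s_n=(d_n,r_n)$. For a support $s=(c,r)$ and an arrow $j:c'\to c$, write $sj$ for the support $(c',rj)$.

Fix a generic chain $G$. The part of $\PP_d$ below a condition ending at $d'$ is canonically isomorphic to $\PP_{d'}$. Hence, for any arrow $j:c\to d_n$, the chain $c\to d_n\to d_{n+1}\to\cdots$ is generic for $\PP_c$. It generates the same model $L[G]$, it has the same set $\Sigma$, and its initial support is $s_nj$.

In the formulas below, $\Sigma$ and constructible sets may occur as undisplayed parameters. We write $d\Vdash\vphi(\dot s)$ when the trivial condition of $\PP_d$ forces $\vphi$ of the initial support. A condition of $\PP_d$ with composite $j:d\to d'$ forces this statement iff $d'\Vdash\vphi(\dot sj)$. The forcing theorem therefore gives:
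\begin{gather}
\mbox{if $d\Vdash\vphi(\dot s)$ and $s=(d,r)\in\Sigma$, then $\vphi(s)$ holds in $L[G]$;}\label{502}\\
\mbox{if $d\Vdash\vphi(\dot s)$ and $j:d\to d'$, then $d'\Vdash\vphi(\dot sj)$;}\label{503}\\
\mbox{if $\vphi(s_n)$ holds in $L[G]$, then $d_k\Vdash\vphi(\dot sj_{nk})$ for all large $k$.}\label{504}
\end{gather}

{\bf III)} {\it The model.} Let $M={\rm HOD}(\Sigma)$, computed in $L[G]$. It consists of the sets hereditarily definable from $\Sigma$, finitely many supports, and ordinals. It is an inner model of ZF \cite[Ch 13]{jech-st}, and $\Sigma\in M$. Constructible sets are ordinal definable. Hence each member of $M$ is ordinal definable from $\Sigma$ and $s_n$, for all large $n$.

On $\bigcup_nr_n(T_n)$, declare $r_n(t)$ and $r_n(t')$ equivalent when $p_n(t)=p_n(t')$. This does not depend on $n$, since the morphisms and the $r_n$ are injective. Let $E$ be the set of equivalence classes. A support $s=((B,T,p,b),r)$ defines an injection $e_s:|B|\to E$ by $e_s(pt)=[r(t)]$. If $j$ induces $m$, then $e_{sj}=e_sm$. Thus the maps $e_n=e_{s_n}$ make $E$ a limit of the chain $(B_n)$.

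The equivalence relation is definable from $\Sigma$, and the charts are exactly the pairs $(B,e_sm)$. This gives {\bf i)}.

{\bf IV)} {\it Countably many witnesses.} Suppose that, in $L[G]$,
\begin{equation}\label{505}
\forall k\in\omega\ \ \exists s\in\Sigma\ \ \exists a\in L:\ \vphi(s_n,s,k,a).
\end{equation}
We claim that there are $l\ge n$ and a constructible sequence $((i_k,a_k))_k$, where the $i_k$ are arrows into $d_l$, such that
\begin{equation}\label{506}
\vphi(s_n,s_li_k,k,a_k)\quad\mbox{for all }k .
\end{equation}

By \eqref{504}, we may increase $n$, treating the connecting arrow as a parameter, and assume that $d_n$ forces \eqref{505}. Work in $L$. Take a condition of $\PP_{d_n}$, with composite $j:d_n\to d=(B,T,p,b)$. We construct pointwise increasing labellings $b=b^0\subseteq b^1\subseteq\cdots$ of $T$.

Given $b^k$, the identity of $T$ is an arrow $d\to d^k:=(B,T,p,b^k)$. By \eqref{503}, $d^k$ forces \eqref{505} with $\dot sj$ in place of $s_n$. Some condition of $\PP_{d^k}$ decides the witnesses for $k$. So there are an arrow $j_k:d^k\to c_k$, an arrow $i_k'$ into $c_k$, and a set $a_k$ with
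$$c_k\Vdash\vphi(\dot sj_kj,\ \dot si_k',\ k,\ a_k).$$
Let $b^{k+1}(t)$ be the label of $j_kt$ in $c_k$.

Each $j_k$ is also an arrow $d\to c_k$, and the labels of the points $j_kt$ increase with $k$. By (e01) and \eqref{501}, there are arrows $\hat\jmath_k:c_k\to\hat d$ with a common composite $\hat\jmath=\hat\jmath_kj_k$. Put $i_k=\hat\jmath_ki_k'$. By \eqref{503},
$$\hat d\Vdash\vphi(\dot s\hat\jmath j,\ \dot si_k,\ k,\ a_k)\quad\mbox{for all }k.$$
Thus the given condition, prolonged by $\hat\jmath$, admits a sequence of the required kind. Such conditions are dense. The generic chain meets them, and \eqref{502} gives \eqref{506}.

Let $(A_k)\in M$ be a sequence of nonempty sets, ordinal definable from $\Sigma$ and $s_n$. Apply the claim to the formula ``$A_k$ has a member which is ordinal definable from $\Sigma$ and $s$''. We obtain $l$ such that every $A_k$ has a member ordinal definable from $\Sigma$ and $s_l$. The sets so definable have a canonical well ordering, and taking least members gives a choice function in $M$. So CC holds in $M$.

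Similarly, let $(v_k)\in M$. If all $v_k$ are constructible, apply the claim to ``$v_k=a$''. If all $v_k$ lie in $E$, apply it to ``$v_k=e_s(a)$''. This proves {\bf ii)}.

{\bf V)} {\it Extension and invariance.} Let $m:B_n\to B'$ be a morphism. For any condition of $\PP_{d_n}$, amalgamate $m$ with the morphism induced by its composite, and lift the result to an arrow by \eqref{501}. By density, there are $k\ge n$ and a morphism $m':B'\to B_k$ with $m'm=m_{nk}$. The chart $(B',e_km')$ proves {\bf iii)}.

For {\bf iv)}, fix a definition of $\mu$ from $\Sigma$, $s_n$ and ordinals. Write $\mu_s$ for the set given by the same definition with $s$ in place of $s_n$. Let $m,e',e''$ be as in the statement, and let $y\in|B'|$. By {\bf ii)}, the reals $\alpha'=\mu(e'y)$ and $\alpha''=\mu(e''y)$ are constructible.

Write $e'=e_km'$ and $e''=e_km''$, with morphisms $m',m'':B'\to B_k$. Then $m'm=m''m=m_{nk}$, because $e_k$ is injective. By \eqref{504}, we may take $k$ so large that
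$$d_k\Vdash\quad\mu_{\dot sj_{nk}}(e_{\dot s}(m'y))=\alpha'\ \mbox{ and }\ \mu_{\dot sj_{nk}}(e_{\dot s}(m''y))=\alpha''.$$
By (e01), there are morphisms $\hat m_1,\hat m_2:B_k\to\hat B$ with $\hat m_1m'=\hat m_2m''$. Then $\hat m_1m_{nk}=\hat m_2m_{nk}$. Apply \eqref{501} to two copies of $j_{nk}$. The morphisms $\hat m_1,\hat m_2$ are induced by arrows $\hat\jmath_1,\hat\jmath_2:d_k\to\hat d$ with $\hat\jmath_1j_{nk}=\hat\jmath_2j_{nk}=:\hat\jmath$.

Now use \eqref{503} with each of these two arrows. It shows that $\hat d$ forces the value of $\mu_{\dot s\hat\jmath}$ at $e_{\dot s}(\hat m_1m'y)$ to be both $\alpha'$ and $\alpha''$. Hence $\alpha'=\alpha''$.
\end{proof}

\section{Main result}

\begin{theorem}\label{t2}
If {\rm ZF} is consistent, then so is {\rm ZF+CC} together with the following statements.

{\bf i)} The real line is well orderable.

{\bf ii)} There are a Banach space $E$ with a Fr\'echet differentiable norm and a closed subspace $F\ne E$, such that every linear functional on $E$ which vanishes on $F$ is zero.
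\end{theorem}

\begin{proof}
In $L$, let $\C$ be the category of those blocks whose compact space has a subset of $\omega$ as its set of points. Every block is isomorphic to one of these, so (e01) holds by Proposition \ref{p3}. Take $M$ and $E$ from Proposition \ref{p4}. The reals of $M$ are those of $L$, which gives {\bf i)}.

{\bf I)} {\it The space.} Any two charts factor through a third one. Morphisms preserve the linear operations, the norm $N$, and the seminorm $\max_K|x|$. Hence $E$ has a unique vector space structure making all charts linear, and the formulas
$$N_E(e(x))=N(x),\qquad q(e(x))=\max_K|x|$$
define a norm and a seminorm on it. Here $((Q,K,N),e)$ ranges over the charts. This structure is defined from the set of charts, so it belongs to $M$.

We give $E$ the norm $N_E$, and put $F=\{v\in E;\ q(v)=0\}$. Since $q\le N_E$, the subspace $F$ is closed. It does not contain the image of the constant function $1$, so $F\ne E$.

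{\bf II)} {\it Completeness.} By Proposition \ref{p4} ii), a Cauchy sequence in $M$ is the image of a constructible Cauchy sequence in one block. It therefore converges. As CC holds in $M$, the space $E$ is a Banach space there.

{\bf III)} {\it Smoothness.} Let $v\in E\setminus\{0\}$. On the range of each chart containing $v$, the norm has a derivative at $v$. These derivatives agree on intersections, since they are directional derivatives of $N_E$. So they define a linear functional $\xi\le N_E$, which belongs to $M$.

Suppose that $\xi$ is not the Fr\'echet derivative of $N_E$ at $v$ in $M$. By CC, there are $\veps>0$ and a sequence in $M$ of nonzero vectors $w_k\to0$ with
$$N_E(v+w_k)-N_E(v)-\xi(w_k)\ge\veps N_E(w_k).$$
The sequence $(v,w_0,w_1,\dots)$ is the image of a constructible sequence in one block. This contradicts the smoothness of the norm of that block.

{\bf IV)} {\it Functionals.} Let $\mu\in M$ be a linear functional on $E$ vanishing on $F$, and let $v\in E$. Take $n$ so large that $v=e_n(x)$ for some $x\in|B_n|$, and that Proposition \ref{p4} iv) applies to $\mu$. Let $m:B_n\to B'$ and $u$ be given by Proposition \ref{p3} ii), for this $x$. The number $\alpha=\mu(e'u)$ is then the same for all charts $(B',e')$ with $e'm=e_n$.

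Let $k\in\{2,3\}$, and take the morphisms $\hat m_i:B'\to\hat B$ $(i<k)$ of Proposition \ref{p3} ii). By Proposition \ref{p4} iii), there is a chart $(\hat B,e)$ with $e\hat m_0m=e_n$. Each $(B',e\hat m_i)$ is a chart satisfying $e\hat m_im=e_n$. Moreover,
$$v-\sum_{i<k}e\hat m_iu\in F .$$
Hence $\mu(v)=k\alpha$. This holds for both $k=2$ and $k=3$, so $\mu(v)=0$.
\end{proof}

In particular, CC cannot replace DC in Theorem \ref{t1}, even for Fr\'echet differentiable norms. In the space $E$, no point outside $F$ can be separated from $F$ by a linear functional.

The same space refutes another application of EVP. Ekeland and Lebourg \cite{ekeland-lebourg} proved that, on a Banach space with a Fr\'echet differentiable norm, each continuous convex function is Fr\'echet differentiable on a dense set. On $E$, the convex Lipschitz function $\dist(\cdot,F)$ does not even have a subgradient at any $v\notin F$. Indeed, a subgradient would vanish on $F$. It would thus be zero, and $v$ would be a minimum point. So that theorem is not provable in ZF+CC either, if ZF is consistent.

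\section{The role of countable choice}

{\bf (A)} A Banach space whose dual norm is strictly convex has a G\^ateaux differentiable norm. If strict convexity of the dual is assumed for all separable subspaces, then countable choice is enough.

\begin{theorem}\label{t3}
In {\rm ZF+CC}, let $E$ be a normed space such that
\begin{itemize}
\item[(g01)] the dual norm of every separable subspace of $E$ is strictly convex.
\end{itemize}
Then $E$ has {\rm CHB}.
\end{theorem}

\begin{proof}
Let $p$ be continuous and sublinear, and let $\xi_0\le p$ be linear on a subspace $F$. The function $q(x)=\inf\{p(x+y)-\xi_0(y);\ y\in F\}$ is finite and sublinear, and $q\le p\le c\nm$ for some $c$. Any linear functional below $q$ extends $\xi_0$, so it suffices to find one.

Let $X$ be a separable subspace. The linear functionals on $X$ below $q$ form a convex set, which is nonempty and weak$^*$ compact. This needs no choice, since a dense sequence allows the usual recursion and embeds the set in a countable product of compact intervals. By (g01), the set has a unique member $\xi_X$ of least norm. For separable $X\subseteq Y$,
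\begin{equation}\label{701}
\|\xi_X\|\le\|\xi_Y|X\|\le\|\xi_Y\|\le c .
\end{equation}
By CC, choose subspaces $X_k$, together with dense sequences in them, such that $\|\xi_{X_k}\|\to\sup_X\|\xi_X\|$. Their span $X_*$ is separable and attains this supremum. If $X_*\subseteq X\subseteq Y$, the first two inequalities in \eqref{701} are equalities; hence $\xi_Y|X=\xi_X$. The functionals $\xi_X$ with $X\supseteq X_*$ therefore define a linear functional on $E$ below $q$.
\end{proof}

For example, (g01) holds for a Banach space with a G\^ateaux differentiable norm whose separable closed subspaces have weakly compact unit balls. In that case each functional on such a subspace attains its norm. So a segment in the dual sphere would give distinct supporting functionals at one point.

\smallskip
{\bf (B)} We finally show that CC cannot be omitted from Theorem \ref{t3}. The norm used below is a variant of the smooth norm of Dantas, H\'ajek and Russo \cite{dhr} on the finitely supported vectors of $\ell_1(\Gamma)$.

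\begin{theorem}\label{t4}
If {\rm ZF} is consistent, then it is consistent with {\rm ZF} that {\rm(a04)} holds for a Banach space $E$ whose norm is of class $C^\infty$, and whose separable subspaces are all finite dimensional. In particular, $E$ satisfies {\rm(g01)} and fails {\rm CHB}.
\end{theorem}

\begin{proof}
The space will be built on a set $A$, and its properties involve only sets of bounded rank over $A$. By the Jech--Sochor embedding theorem \cite[Theorem 6.1]{jech-ac}, a permutation model is then enough. Give a countable set $A$ of urelements the structure of an atomless Boolean algebra. Take the model determined by its automorphism group and by finite supports, which we may assume to be subalgebras.

{\bf I)} {\it The space.} In the model, put $E=\ell_1(A)$. This space is complete without any choice: a Cauchy filter converges coordinatewise, and then in norm.

The pointwise stabilizer of a finite subalgebra $D$ has only infinite orbits on $A\setminus D$. Hence a vector of $E$ supported by $D$ vanishes off $D$. So $E$ is the linear span of the unit vectors $\delta_a$. Each sequence in $E$ has a finite support too, and thus spans a finite dimensional subspace.

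{\bf II)} {\it The subspace.} Let $F$ be the closed span of the vectors $\delta_{a\vee b}-\delta_a-\delta_b$, where $a\wedge b=0$. Any finitely many of them involve only a finite subalgebra. If $d$ is an atom of that subalgebra, the functional $x\mapsto\sum_{a\ge d}x(a)$ has norm one, annihilates these vectors, and takes the value $1$ at $\delta_1$. So $\delta_1\notin F$.

Let $\mu$ be a linear functional vanishing on $F$, supported by a finite subalgebra $D$. The function $a\mapsto\mu(\delta_a)$ is finitely additive. For each atom $d$ of $D$, it has a constant value $\alpha$ on the orbit $\{a;\ 0<a<d\}$. This orbit contains two disjoint elements and their join, so $\alpha=2\alpha=0$. By additivity, $\mu=0$.

{\bf III)} {\it The norm.} Fix $1\le\alpha_1<\beta_1<\alpha_2<\beta_2<\dots<2$, and put $\beta_0=0$. Take convex $C^\infty$ functions $\phi_n:\R\to[0,\infty)$ which vanish on $(-\infty,\alpha_n]$ and satisfy $\phi_n(\beta_n)\ge2$. Define
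$$\Phi(x)=\sum_{n\ge1}\ \sum_{D\subseteq A,\ |D|=n}\ \sum_{\veps\in\{-1,1\}^D}\phi_n\Big(\sum_{a\in D}\veps_ax(a)\Big)\in[0,\infty].$$
The set $U=\{\Phi\le1\}$ is closed, convex and symmetric, and it contains the unit ball of $\ell_1(A)$. For $x\in U$ and finite $D$ we have $\sum_{a\in D}|x(a)|\le\beta_{|D|}<2$. So the Minkowski functional $N$ of $U$ is an equivalent norm.

Let $N(x)=1$, and put $D_0=\{a;\ x(a)\neq0\}$ and
$$\delta=\min\{\alpha_{l+1}-\beta_l;\ 0\le l\le|D_0|\}>0 .$$
Suppose that $\|y-x\|_1<\delta$ and $D\not\subseteq D_0$. With $l=|D\cap D_0|<|D|$, we have
$$\sum_{a\in D}|y(a)|\le\beta_l+\delta\le\alpha_{l+1}\le\alpha_{|D|} .$$
Thus, near $x$, only the sets $D\subseteq D_0$ contribute to $\Phi$. So $\Phi$ is locally a $C^\infty$ function of finitely many coordinates. In particular $\Phi(x)=1$, and convexity gives $\Phi'(x)x\ge\Phi(x)-\Phi(0)=1$. The finite dimensional implicit function theorem, applied to $\Phi(y/t)=1$, shows that $N$ is of class $C^\infty$ near $x$.

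Finally, a finite dimensional space with a differentiable norm has a strictly convex dual. This gives (g01).
\end{proof}

Two questions are not settled here. Proposition \ref{p1} uses separable duals, so our construction does not decide whether choice for families indexed by $\omega_1$ gives the conclusion of Theorem \ref{t1}. Nor do we know whether the norm in Theorem \ref{t2} can be of class $C^\infty$ while CC is retained.

\end{document}
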